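\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tolaw}{\stackrel{\mathcal L}{\to}}

\title{A short proof of asymptotic normality for\\ Virtual Historical Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Virtual Historical Simulation estimates the conditional Value-at-Risk of a portfolio from a quasi-maximum likelihood estimator and an empirical quantile of residuals. Francq and Zakoïan showed that the two are jointly asymptotically normal, even when the innovations are dependent. We give a short proof of their theorem, under weaker assumptions. The only limit theorems it uses are the ergodic theorem and the central limit theorem for stationary martingale differences. We also restore a factor $1/4$ missing from one block of the asymptotic covariance matrix.
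\end{abstract}

\section{Introduction}

The capital that a bank holds against market risk depends on estimates of risk measures such as the conditional Value-at-Risk (VaR), so the accuracy of these estimates matters. In a volatility model the VaR is usually estimated in two steps. The volatility parameter is fitted by Gaussian Quasi-Maximum Likelihood (QML), and an empirical quantile of the residuals is then computed. Confidence intervals require the joint asymptotic law of the two estimators.

For independent and identically distributed (iid) innovations this law is well understood. Gao and Song (2008) treated GARCH models, and Francq and Zakoïan (2015) general volatility models. Francq and Zakoïan (2022) studied the whole empirical process of the residuals. Beutner, Heinemann and Smeekes (2018) validated a bootstrap, and Fernandes, Henriques and Mendes (2026) replaced the quantile by an expectile.

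For a portfolio, independence of the innovations is implausible. Francq and Zakoïan (2020), hereafter FZ, considered the returns that the current portfolio would have earned in the past, and named the resulting two-step method Virtual Historical Simulation (VHS). Their main result, Theorem 3.1, gives the joint law under mixing innovations.\footnote{All references to FZ are to the arXiv version of September 2019.} Their proof approximates the score by variables with finite but growing memory, and applies a central limit theorem (CLT) for mixing triangular arrays. The quantile is viewed as the minimizer of a convex process. This process is split into four terms as in Knight (1998), one of them is split into three more, and an argmin lemma is applied once each term has been analysed.

The present paper proves the theorem without these devices. The argument rests on three observations.

First, the score is already a martingale difference, so its memory is irrelevant. Mixing is needed only for a bounded indicator, which is a martingale difference up to a telescoping term.

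Second, the second derivative of the log-volatility is square integrable, so its maximum over the sample is $o_P(\sqrt n)$. The estimated volatility can therefore be linearized \emph{uniformly in time}. The quantile is then located by counting the residuals below a threshold. Since a count is monotone in the threshold, no sum of remainders has to be bounded.

Third, the exponential function lies above its cubic Taylor polynomial. When the QML criterion is expanded in the log-volatility, the one term that is hard to bound is thus nonnegative, and it can be dropped at the minimizer. This gives the linear expansion of the QML estimator, which FZ use without a proof.

The underlying tools are classical. Consistency follows Wald (1949), as it does in FZ. The martingale decomposition is Gordin's (1969); see Esseen and Janson (1985) for its $L^1$ version. The CLT that we derive from it could also be deduced from Dedecker and Rio (2000). Comparing an estimator with the minimizer of a quadratic approximation is standard (van der Vaart, 1998, Theorem 5.23). Monotonicity combined with a finite grid is familiar from the theory of residual empirical processes (Koul and Ossiander, 1994; Koul, 2002), and the passage from counts to quantiles follows Ghosh (1971).

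Section \ref{secsetup} recalls the model and the estimators. Section \ref{secmain} states the theorem and relates it to that of FZ, and Section \ref{seccon} concludes. The Appendix contains the complete proof.

\section{Estimating the VaR from virtual returns}\label{secsetup}

Let $y_t$ be a vector of asset returns and $x$ the current composition of a portfolio. The virtual returns are $\epsilon_t=x'y_t$, $t\in\mathbb Z$. In Models (2.5) and (3.2) of FZ they have, given their own past, mean zero and variance $\sigma_t^2(\theta_0)$, where
\[
\sigma_t(\theta)=\sigma(\epsilon_{t-1},\epsilon_{t-2},\ldots;\theta)\in(0,\infty)
\]
and $\theta$ ranges over a compact set $\Theta\subset\mathbb R^d$. With $\sigma_t=\sigma_t(\theta_0)$, we thus have
\begin{equation}\label{model}
\epsilon_t=\sigma_tu_t,\qquad E(u_t^2\mid\epsilon_{t-1},\epsilon_{t-2},\ldots)=1 .
\end{equation}

Only $\epsilon_1,\ldots,\epsilon_n$ are available. Let $\tilde\sigma_t(\theta)$ be obtained from $\sigma_t(\theta)$ by substituting initial values for $\epsilon_0,\epsilon_{-1},\ldots$ The QML estimator $\hat\theta_n$ is a measurable minimizer over $\Theta$ of
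\[
\tilde Q_n(\theta)=\frac1n\sum_{t=1}^n\tilde\ell_t(\theta),\qquad
\tilde\ell_t(\theta)=\frac{\epsilon_t^2}{\tilde\sigma_t^2(\theta)}+\log\tilde\sigma_t^2(\theta).
\]
For a risk level $\alpha\in(0,1)$, let $\xi_\alpha$ be the $\alpha$-quantile of $u_t$. Let $\xi_{n,\alpha}$ be any empirical $\alpha$-quantile of the residuals $\hat u_t=\epsilon_t/\tilde\sigma_t(\hat\theta_n)$, meaning that
\begin{equation}\label{quant}
\#\{t\le n:\hat u_t<\xi_{n,\alpha}\}\le n\alpha\le\#\{t\le n:\hat u_t\le\xi_{n,\alpha}\}.
\end{equation}
The VHS estimator of the VaR at date $t_0$ is $-\tilde\sigma_{t_0}(\hat\theta_n)\xi_{n,\alpha}$.

\section{Asymptotic properties of the two-step estimator}\label{secmain}

Let $\mathcal F_t$ be the completed $\sigma$-field generated by $\{u_k,k\le t\}$. The strong mixing coefficient $\alpha_u(h)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal F_0$ and $B\in\sigma(u_k,k\ge h)$. Set
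\[
D_t(\theta)=\frac1{\sigma_t(\theta)}\frac{\partial\sigma_t(\theta)}{\partial\theta},\qquad
D_t=D_t(\theta_0),\qquad s_t=(u_t^2-1)D_t,\qquad g_t=\ind_{\{u_t<\xi_\alpha\}}-\alpha .
\]
We make the following assumptions on Model \eqref{model}.
\begin{itemize}
\item[\bf B1:] $(\epsilon_t)$ is strictly stationary and ergodic, $Eu_t^4<\infty$, and $E|\epsilon_t|^{2\gamma}<\infty$ for some $\gamma\in(0,1]$.
\item[\bf B2:] Almost surely, $\sigma_t(\cdot)$ and $\tilde\sigma_t(\cdot)$ are continuous on $\Theta$ and bounded below by a constant $\underline\omega>0$. Moreover $\sup_\Theta|\sigma_t(\theta)-\tilde\sigma_t(\theta)|\le C\rho^t$ for a finite random variable $C$ and a constant $\rho\in(0,1)$.
\item[\bf B3:] If $\sigma_t(\theta)=\sigma_t$ a.s., then $\theta=\theta_0$. If $b\in\mathbb R^d$ and $b'D_t=0$ a.s., then $b=0$.
\item[\bf B4:] $\Theta$ contains a closed ball $V$, centered at $\theta_0$ and of positive radius, on which $\sigma_t(\cdot)$ is a.s.\ twice continuously differentiable, with
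\[
E\sup_{\theta\in V}\|D_t(\theta)\|^4<\infty,\qquad
E\sup_{\theta\in V}\Big\|\frac1{\sigma_t(\theta)}\frac{\partial^2\sigma_t(\theta)}{\partial\theta\,\partial\theta'}\Big\|^2<\infty .
\]
\item[\bf B5:] $D_t$ is $\mathcal F_{t-1}$-measurable. For some $p\in[2,\infty)$, $E\|s_t\|^p<\infty$ and $\sum_{h\ge1}\alpha_u(h)^{1-1/p}<\infty$.
\item[\bf B6:] Given $\mathcal F_{t-1}$, $u_t$ has a density $f_{t-1}$ which is a.s.\ continuous at $\xi_\alpha$, and $Ef_{t-1}(\xi_\alpha)>0$. For some $c_0>0$, the variable $f^*_{t-1}=\sup_{|x-\xi_\alpha|\le c_0}f_{t-1}(x)$ is square integrable.
\end{itemize}

Consistency uses only {\bf B1}--{\bf B3}. The next lemma shows that no case covered by FZ is lost.

\begin{lem}\label{compare}
Assumptions {\bf A1}--{\bf A7} of FZ imply {\bf B1}--{\bf B6}.
\end{lem}

The limiting law involves $J=E(D_tD_t')$, which is positive definite by {\bf B3}, together with $\bar f=Ef_{t-1}(\xi_\alpha)$, $\Psi_\alpha=E\{f_{t-1}(\xi_\alpha)D_t\}$ and
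\[
S^{11}=E(s_0s_0'),\qquad S^{12}_\alpha=\sum_{h\ge0}E(s_0g_h),\qquad
S^{22}_\alpha=\sum_{h\in\mathbb Z}E(g_0g_h).
\]

\begin{theo}\label{main}
Under {\bf B1}--{\bf B6}, $\hat\theta_n\to\theta_0$ a.s., the above series converge, and
\[
\begin{pmatrix}\sqrt n(\hat\theta_n-\theta_0)\\ \sqrt n(\xi_\alpha-\xi_{n,\alpha})\end{pmatrix}
\tolaw\mathcal N(0,\Sigma_\alpha),\qquad
\Sigma_\alpha=\begin{pmatrix}\frac14J^{-1}S^{11}J^{-1}&\Lambda_\alpha\\ \Lambda_\alpha'&\zeta_\alpha\end{pmatrix},
\]
where
\begin{align*}
\Lambda_\alpha&=\frac{\xi_\alpha}{4\bar f}J^{-1}S^{11}J^{-1}\Psi_\alpha+\frac1{2\bar f}J^{-1}S^{12}_\alpha,\\
\zeta_\alpha&=\frac1{\bar f^{\,2}}\Big(\frac{\xi_\alpha^2}4\Psi_\alpha'J^{-1}S^{11}J^{-1}\Psi_\alpha
+\xi_\alpha\Psi_\alpha'J^{-1}S^{12}_\alpha+S^{22}_\alpha\Big).
\end{align*}
\end{theo}

\begin{rem}\label{misprint}
The formulas for $\Lambda_\alpha$ and $\zeta_\alpha$ are those of FZ. Their upper-left block is printed without the factor $1/4$. This is a misprint, since the expansion of $\hat\theta_n$ at the end of their proof produces that factor. As a check, take $\sigma_t(\theta)=\theta$, $\Theta=[1/2,2]$, $\theta_0=1$ and $u_t$ iid $\mathcal N(0,1)$. Then $J=1$ and $S^{11}=2$. For large $n$ we have $\hat\theta_n=(n^{-1}\sum_t u_t^2)^{1/2}$, whose asymptotic variance is $1/2$.

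With $\Theta=[1,2]$ in the same example, the limit is not Gaussian. The neighborhood of $\theta_0$ in Assumption {\bf A7} of FZ must therefore be understood, as usual, as a neighborhood in $\mathbb R^d$.
\end{rem}

\begin{rem}
Several conditions of FZ are not needed: the sign condition $\xi_\alpha<0$, the finite-memory approximation of $D_t$ and its moments of all orders in {\bf A3}, the bounds on the derivatives of $\sigma_t(\theta)-\tilde\sigma_t(\theta)$ in {\bf A6}, and the moment of $\sup_V\sigma_t/\sigma_t(\theta)$ in {\bf A7}. The Lipschitz-type condition on $f_{t-1}$ in {\bf A1} is reduced to continuity at one point.
\end{rem}

\section{Conclusion}\label{seccon}

Dependence of the innovations costs little in the asymptotic theory of VHS. The expansions of both estimators follow from the ergodic theorem and the orthogonality of martingale differences. Mixing is used once, to make the series $\sum_hE(g_h\mid\mathcal F_0)$ converge.

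\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proofs}

\subsection{Proof of Lemma \ref{compare}}

Five of the assumptions are parts of those of FZ: {\bf B1} is in {\bf A1}--{\bf A2}, {\bf B2} in {\bf A4}--{\bf A6}, {\bf B3} in {\bf A4}, {\bf B4} in {\bf A6}--{\bf A7} (see Remark \ref{misprint}), and {\bf B6} in {\bf A1}. It remains to check {\bf B5}. Under {\bf A3}, $D_t$ has moments of all orders and is a limit in probability of $\mathcal F_{t-1}$-measurable vectors, so it is $\mathcal F_{t-1}$-measurable. Under {\bf A1}, there are $0<\lambda<\nu$ and $r^*>0$ such that
\[
E|u_t|^{4+\nu}<\infty,\qquad\sum_{h\ge1}h^{r^*}\alpha_u(h)^{\lambda/(4+\lambda)}<\infty .
\]
Take $p=2+\lambda/2$. Since $2p<4+\nu$, Hölder's inequality gives $E\|s_t\|^p<\infty$. The series in {\bf B5} converges because $1-1/p=(2+\lambda)/(4+\lambda)>\lambda/(4+\lambda)$. \qed

\subsection{Proof of Theorem \ref{main}}

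We use the ergodic theorem and the following CLT (Billingsley, 1961, with the Cramér--Wold device). If $(e_t)$ is a stationary, ergodic, square integrable martingale difference sequence of random vectors, then $n^{-1/2}\sum_{t=1}^ne_t\tolaw\mathcal N(0,Ee_1e_1')$. The sequences to which we apply these theorems are fixed measurable functions of $(\epsilon_t,\epsilon_{t-1},\ldots)$, so they are stationary and ergodic. Unless otherwise indicated, sums and maxima are over $1\le t\le n$. Write $\xi=\xi_\alpha$, $E_t=E(\cdot\mid\mathcal F_t)$ and
\[
Z_n=\frac1{\sqrt n}\sum s_t,\qquad X_n=\frac1{\sqrt n}\sum g_t,\qquad
\hat v_n=\sqrt n(\hat\theta_n-\theta_0),\qquad \delta_t(\theta)=\log\frac{\sigma_t(\theta)}{\sigma_t}.
\]
We record two standard facts.
\begin{itemize}
\item[(a)] If $(Y_t)$ is stationary and square integrable, then $\max|Y_t|=o_P(\sqrt n)$. Indeed, $nP(|Y_1|>\eta\sqrt n)\to0$ for every $\eta>0$.
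\item[(b)] Let $(\psi_t)$ be a stationary ergodic sequence of continuous random functions on a compact subset of $\mathbb R^d$, with $\inf\psi_t$ bounded below by an integrable variable. Then, almost surely,
\[
\liminf_{n\to\infty}\frac1n\sum\psi_t(\theta_n)\ge E\psi_1(\theta)\quad\text{for every convergent sequence }\theta_n\to\theta .
\]
To see this, apply the ergodic theorem to $\inf_B\psi_t$ for each $B$ in a countable base of open sets. The left side is then at least $E\inf_B\psi_1$ whenever $\theta\in B$. Let $B$ shrink to $\theta$ and use monotone convergence.
\end{itemize}

The gradient of $\delta_t(\theta)$ is $D_t(\theta)$, and its Hessian is
\[
H_t(\theta)=\frac1{\sigma_t(\theta)}\frac{\partial^2\sigma_t(\theta)}{\partial\theta\,\partial\theta'}-D_t(\theta)D_t(\theta)'.
\]
By {\bf B4}, the variable $M_t=\sup_V\{\|D_t(\theta)\|^2+\|H_t(\theta)\|\}$ is square integrable. For $\theta\in V$, Taylor's formula gives
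\begin{equation}\label{taylor}
\delta_t^2(\theta)\le M_t\|\theta-\theta_0\|^2,\qquad
|\delta_t(\theta)-D_t'(\theta-\theta_0)|\le M_t\|\theta-\theta_0\|^2 .
\end{equation}
By (a), it follows that whenever $\theta_n-\theta_0=O_P(n^{-1/2})$,
\begin{equation}\label{unif}
\max\delta_t^2(\theta_n)=o_P(n^{-1/2}),\qquad
\max|\delta_t(\theta_n)-D_t'(\theta_n-\theta_0)|=o_P(n^{-1/2}).
\end{equation}

\begin{lem}\label{cons}
$\hat\theta_n\to\theta_0$ a.s.
\end{lem}

\begin{proof}
Define $\ell_t$ like $\tilde\ell_t$, with $\sigma_t(\theta)$ in place of $\tilde\sigma_t(\theta)$. By {\bf B2} and the mean value theorem,
\begin{equation}\label{init}
\sum_{t=1}^\infty\sup_\Theta|\tilde\ell_t-\ell_t|
\le2C\sum_{t=1}^\infty\rho^t(\underline\omega^{-3}\epsilon_t^2+\underline\omega^{-1})<\infty\quad\text{a.s.},
\end{equation}
because $E(\sum_{t\ge1}\rho^t\epsilon_t^2)^\gamma\le\sum_{t\ge1}\rho^{\gamma t}E|\epsilon_1|^{2\gamma}<\infty$. By \eqref{model}, {\bf B1} and the Cauchy--Schwarz inequality,
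\[
E\sigma_t^\gamma=E(u_t^2\sigma_t^\gamma)=E(|\epsilon_t|^\gamma|u_t|^{2-\gamma})<\infty .
\]
Hence $\log\sigma_t$ and $\ell_t(\theta_0)$ are integrable. We have $\ell_t(\theta)\ge2\log\underline\omega$ and
\begin{equation}\label{diff}
\ell_t(\theta)-\ell_t(\theta_0)=u_t^2\{e^{-2\delta_t(\theta)}-1\}+2\delta_t(\theta).
\end{equation}
By \eqref{model}, the mean of \eqref{diff} is $E\{e^{-2\delta_t(\theta)}-1+2\delta_t(\theta)\}$. By {\bf B3}, this lies in $(0,\infty]$ when $\theta\ne\theta_0$. On the other hand, \eqref{init} gives $\sum\ell_t(\hat\theta_n)\le\sum\ell_t(\theta_0)+O(1)$ a.s. By (b), almost surely every limit point $\theta$ of $(\hat\theta_n)$ satisfies $E\ell_1(\theta)\le E\ell_1(\theta_0)$, and so equals $\theta_0$.
\end{proof}

\begin{lem}\label{clt}
$(Z_n',X_n)'\tolaw\mathcal N(0,S_\alpha)$, where
$S_\alpha=\begin{pmatrix}S^{11}&S^{12}_\alpha\\ (S^{12}_\alpha)'&S^{22}_\alpha\end{pmatrix}$.
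\end{lem}

\begin{proof}
Since $u_t$ has a density, $Eg_t=0$. With $A=\{E_0g_h>0\}\in\mathcal F_0$, we get
\[
E|E_0g_h|=2E(g_h\ind_A)\le2\alpha_u(h).
\]
Let $1/q=1-1/p$. As $|g_h|\le1$, the $L^q$ norm of $E_0g_h$ is at most $\{2\alpha_u(h)\}^{1/q}$. By {\bf B5}, the series $W_t=\sum_{h\ge1}E_tg_{t+h}$ converges absolutely in $L^q$. Since $E_{t-1}(g_t+W_t)=W_{t-1}$, the variables
\[
m_t=g_t+W_t-W_{t-1}
\]
are $(\mathcal F_t)$-martingale differences, and $X_n=n^{-1/2}\sum m_t+o_P(1)$. The $s_t$ are also $(\mathcal F_t)$-martingale differences, by \eqref{model} and {\bf B5}. As $s_t\in L^p$, we have $E(s_tW_{t-1})=0$ and
\[
E(s_tm_t)=E\{s_t(g_t+W_t)\}=S^{12}_\alpha .
\]
The lemma follows from the martingale CLT once we show that
\begin{equation}\label{var}
Em_t^2=E(g_t^2+2g_tW_t),
\end{equation}
because the right side is finite and equals $S^{22}_\alpha$.

If $W_t\in L^2$, then \eqref{var} is Pythagoras' theorem. In general, replace the square by Huber's function $\phi_K(x)=x^2-\{(|x|-K)^+\}^2$. It satisfies $|\phi_K'(x)|=2\min(|x|,K)$ and $\phi_K''=2\cdot\ind_{(-K,K)}$ a.e. By Taylor's formula with integral remainder, as $K\uparrow\infty$,
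\[
0\le\phi_K(g_t+W_t)-\phi_K(W_{t-1})-\phi_K'(W_{t-1})m_t\ \uparrow\ m_t^2 .
\]
The term $\phi_K'(W_{t-1})m_t$ has mean zero, and $E\phi_K(W_{t-1})=E\phi_K(W_t)<\infty$. Monotone convergence thus gives
\[
Em_t^2=\lim_{K\to\infty}E\{\phi_K(g_t+W_t)-\phi_K(W_t)\}.
\]
The integrand is bounded in absolute value by $2(1+|W_t|)$, so dominated convergence yields \eqref{var}.
\end{proof}

\begin{lem}\label{qml}
$\hat v_n=\frac12J^{-1}Z_n+o_P(1)$.
\end{lem}

\begin{proof}
Expand the exponential in \eqref{diff} to third order. Writing $\delta_t=\delta_t(\theta)$, we obtain
\[
\sum\{\ell_t(\theta)-\ell_t(\theta_0)\}
=-2\sum(u_t^2-1)\delta_t+\sum u_t^2\big(2\delta_t^2-\tfrac43\delta_t^3\big)+R_n(\theta),
\]
where
\begin{equation}\label{rest}
0\le R_n(\theta)\le\sum u_t^2\delta_t^4e^{2|\delta_t|}.
\end{equation}
Note that $E(u_t^2M_t^2)=EM_t^2<\infty$ and $E(u_t^2D_tD_t')=J$, by \eqref{model}. Almost surely, the following three statements hold for every sequence $\theta_n=\theta_0+v_n/\sqrt n$ that tends to $\theta_0$.
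\begin{itemize}
\item[i)] By Taylor's formula, for some $\bar\theta_n$ between $\theta_0$ and $\theta_n$,
\[
\sum(u_t^2-1)\delta_t(\theta_n)=v_n'Z_n+\frac12v_n'\Big\{\frac1n\sum(u_t^2-1)H_t(\bar\theta_n)\Big\}v_n=v_n'Z_n+o(\|v_n\|^2).
\]
Here we applied (b) to the entries of $\pm(u_t^2-1)H_t(\cdot)$ on $V$, which are centered by \eqref{model} and dominated by $(u_t^2+1)M_t$.
\item[ii)] By \eqref{taylor} and the ergodic theorem, the second sum at $\theta_n$ equals
\[
2v_n'\Big\{\frac1n\sum u_t^2D_tD_t'\Big\}v_n+O\Big(\|\theta_n-\theta_0\|^3\sum u_t^2M_t^{3/2}\Big)=2v_n'Jv_n+o(\|v_n\|^2).
\]
\item[iii)] By continuity, \eqref{init} and dominated convergence for series,
\[
\sum\{(\tilde\ell_t-\ell_t)(\theta_n)-(\tilde\ell_t-\ell_t)(\theta_0)\}\to0 .
\]
\end{itemize}
Therefore
\begin{equation}\label{quad}
n\{\tilde Q_n(\theta_n)-\tilde Q_n(\theta_0)\}=2v_n'Jv_n-2v_n'Z_n+R_n(\theta_n)+o(1+\|v_n\|^2).
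\end{equation}

The quadratic part is minimized at $v_n^*=\frac12J^{-1}Z_n=O_P(1)$. By the ergodic theorem, $\theta_n^*=\theta_0+v_n^*/\sqrt n$ tends to $\theta_0$ a.s., so it lies in $V$ for large $n$. By \eqref{rest}, \eqref{taylor} and \eqref{unif}, we then have
\[
R_n(\theta_n^*)\le e^{2\max|\delta_t(\theta_n^*)|}\,\frac{\|v_n^*\|^4}{n^2}\sum u_t^2M_t^2=o_P(1).
\]
Apply \eqref{quad} to $\hat\theta_n$, which is allowed by Lemma \ref{cons}, and to $\theta_n^*$, and subtract. Since $\tilde Q_n(\hat\theta_n)\le\tilde Q_n(\theta_n^*)$ and $R_n(\hat\theta_n)\ge0$,
\[
2(\hat v_n-v_n^*)'J(\hat v_n-v_n^*)\le o_P(1)\,(1+\|\hat v_n-v_n^*\|^2).
\]
As $J$ is positive definite, $\hat v_n-v_n^*=o_P(1)$.
\end{proof}

For a real sequence $Y=(Y_t)$, define the normalized count
\[
N_n(Y)=\frac1{\sqrt n}\sum\big(\ind_{\{u_t<\xi+Y_t/\sqrt n\}}-\ind_{\{u_t<\xi\}}\big).
\]
It is nondecreasing in each $Y_t$. We write $a+b'D$ for the sequence $(a+b'D_t)$.

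\begin{lem}\label{count}
For any random $a_n\in\mathbb R$ and $b_n\in\mathbb R^d$ that are $O_P(1)$,
\[
N_n(a_n+b_n'D)=\bar fa_n+\Psi_\alpha'b_n+o_P(1).
\]
\end{lem}

\begin{proof}
We first show that, if $Y_t$ is a fixed function of $D_t$ with $EY_t^2<\infty$, then
\begin{equation}\label{fixed}
N_n(Y)=E\{f_{t-1}(\xi)Y_t\}+o_P(1).
\end{equation}
Let $I_{n,t}$ be the $t$-th difference of indicators in $N_n(Y)$, multiplied by $\ind_{\{|Y_t|\le c_0\sqrt n\}}$. By (a), $N_n(Y)=n^{-1/2}\sum I_{n,t}$ with probability tending to one. Since $Y_t$ is $\mathcal F_{t-1}$-measurable, {\bf B6} gives
\[
\sqrt n\,E_{t-1}I_{n,t}=\ind_{\{|Y_t|\le c_0\sqrt n\}}\,Y_t\int_0^1f_{t-1}\Big(\xi+\frac{xY_t}{\sqrt n}\Big)dx\to Y_tf_{t-1}(\xi)\quad\text{a.s.}
\]
The left side is dominated by the integrable variable $|Y_t|f^*_{t-1}$. The convergence therefore holds in $L^1$, uniformly in $t$ by stationarity. By the ergodic theorem, $n^{-1/2}\sum E_{t-1}I_{n,t}$ tends in probability to $E\{f_{t-1}(\xi)Y_t\}$. The remaining part $n^{-1/2}\sum(I_{n,t}-E_{t-1}I_{n,t})$ has orthogonal terms, so its second moment is at most
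\[
EI_{n,1}^2=E|I_{n,1}|\le n^{-1/2}E(|Y_1|f_0^*)\to0 .
\]
This proves \eqref{fixed}.

Now fix $\eta>0$. Round $(a_n,b_n)$ to a point $(a_n^\circ,b_n^\circ)$ of a fixed lattice, fine enough that $|a_n-a_n^\circ|\le\eta$ and $\|b_n-b_n^\circ\|\le\eta$. Then $a_n+b_n'D_t$ lies between the two numbers
\[
Y_t^\pm=a_n^\circ+D_t'b_n^\circ\pm\eta(1+\|D_t\|).
\]
By tightness, outside an event of arbitrarily small probability, $(a_n^\circ,b_n^\circ)$ belongs to a finite set that does not depend on $n$. Applying \eqref{fixed} at each point of this set, we get
\[
N_n(Y^\pm)=\bar fa_n^\circ+\Psi_\alpha'b_n^\circ\pm c\eta+o_P(1),\qquad c=E\{f_{t-1}(\xi)(1+\|D_t\|)\}.
\]
By monotonicity, $|N_n(a_n+b_n'D)-\bar fa_n-\Psi_\alpha'b_n|\le2c\eta+o_P(1)$. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
Let $\hat F_n(x)=n^{-1}\sum\ind_{\{\hat u_t<x\}}$. Take any random $z_n=O_P(1)$ and put $x_n=\xi+z_n/\sqrt n$. We have
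\[
\hat u_t<x_n\iff u_t<x_n\tilde\sigma_t(\hat\theta_n)/\sigma_t .
\]
By {\bf B2}, the ratio $\tilde\sigma_t(\hat\theta_n)/\sigma_t$ is within $C\rho^t/\underline\omega$ of $e^{\delta_t(\hat\theta_n)}$. Lemma \ref{qml} gives $\hat v_n=O_P(1)$. By \eqref{unif}, the ratio therefore equals $1+\{D_t'\hat v_n+o_P(1)\}/\sqrt n$, uniformly in $n^{1/4}<t\le n$. Since $\max\|D_t\|=o_P(\sqrt n)$ by (a), it follows that
\[
r_n:=\max_{n^{1/4}<t\le n}\Big|\sqrt n\Big\{x_n\frac{\tilde\sigma_t(\hat\theta_n)}{\sigma_t}-\xi\Big\}-z_n-\xi\hat v_n'D_t\Big|=o_P(1).
\]
The dates $t\le n^{1/4}$ change a normalized count by at most $n^{-1/4}$. By monotonicity, the variable $\sqrt n\{\hat F_n(x_n)-\alpha\}-X_n$ thus lies between the two numbers $N_n(z_n\pm r_n+\xi\hat v_n'D)\pm n^{-1/4}$. Lemma \ref{count} now gives
\begin{equation}\label{edf}
\sqrt n\{\hat F_n(\xi+z_n/\sqrt n)-\alpha\}=X_n+\bar fz_n+\xi\Psi_\alpha'\hat v_n+o_P(1).
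\end{equation}

Let $z_n^*=-(X_n+\xi\Psi_\alpha'\hat v_n)/\bar f$, which is $O_P(1)$, and let $\eta>0$. At $z_n=z_n^*\pm\eta$, the right side of \eqref{edf} is $\pm\bar f\eta+o_P(1)$. Hence, with probability tending to one,
\[
\hat F_n\Big(\xi+\frac{z_n^*-\eta}{\sqrt n}\Big)<\alpha<\hat F_n\Big(\xi+\frac{z_n^*+\eta}{\sqrt n}\Big).
\]
By \eqref{quant}, these inequalities force $|\sqrt n(\xi_{n,\alpha}-\xi)-z_n^*|\le\eta$. Thus $\sqrt n(\xi-\xi_{n,\alpha})=-z_n^*+o_P(1)$. Together with Lemma \ref{qml}, this reads
\[
\begin{pmatrix}\sqrt n(\hat\theta_n-\theta_0)\\ \sqrt n(\xi-\xi_{n,\alpha})\end{pmatrix}
=\Gamma\begin{pmatrix}Z_n\\X_n\end{pmatrix}+o_P(1),\qquad
\Gamma=\begin{pmatrix}\frac12J^{-1}&0\\[3pt] \frac{\xi}{2\bar f}\Psi_\alpha'J^{-1}&\frac1{\bar f}\end{pmatrix}.
\]
By Lemma \ref{clt}, the limiting law is $\mathcal N(0,\Gamma S_\alpha\Gamma')$. Block multiplication gives $\Gamma S_\alpha\Gamma'=\Sigma_\alpha$.
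\end{proof}

\begin{center}\Large\bf References\end{center}
\begin{description}
\item[Beutner, E., Heinemann, A. and S. Smeekes] (2018) A residual bootstrap for conditional Value-at-Risk. arXiv:1808.09125.
\item[Billingsley, P.] (1961) The Lindeberg--Lévy theorem for martingales. {\it Proceedings of the American Mathematical Society} 12, 788--792.
\item[Dedecker, J. and E. Rio] (2000) On the functional central limit theorem for stationary processes. {\it Annales de l'Institut Henri Poincaré, Probabilités et Statistiques} 36, 1--34.
\item[Esseen, C.G. and S. Janson] (1985) On moment conditions for normed sums of independent variables and martingale differences. {\it Stochastic Processes and their Applications} 19, 173--182.
\item[Fernandes, M., Henriques, V. and E.F. Mendes] (2026) Estimation risk in conditional expectiles. arXiv:2609.02673.
\item[Francq, C. and J.M. Zakoïan] (2015) Risk-parameter estimation in volatility models. {\it Journal of Econometrics} 184, 158--173.
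\item[Francq, C. and J.M. Zakoïan] (2020) Virtual Historical Simulation for estimating the conditional VaR of large portfolios. {\it Journal of Econometrics} 217, 356--380. arXiv:1909.04661.
\item[Francq, C. and J.M. Zakoïan] (2022) Adaptiveness of the empirical distribution of residuals in semi-parametric conditional location scale models. {\it Bernoulli} 28, 548--578.
\item[Gao, F. and F. Song] (2008) Estimation risk in GARCH VaR and ES estimates. {\it Econometric Theory} 24, 1404--1424.
\item[Ghosh, J.K.] (1971) A new proof of the Bahadur representation of quantiles and an application. {\it Annals of Mathematical Statistics} 42, 1957--1961.
\item[Gordin, M.I.] (1969) The central limit theorem for stationary processes. {\it Doklady Akademii Nauk SSSR} 188, 739--741.
\item[Knight, K.] (1998) Limiting distributions for $L_1$ regression estimators under general conditions. {\it The Annals of Statistics} 26, 755--770.
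\item[Koul, H.L.] (2002) {\it Weighted Empirical Processes in Dynamic Nonlinear Models.} 2nd edition, Springer.
\item[Koul, H.L. and M. Ossiander] (1994) Weak convergence of randomly weighted dependent residual empiricals with applications to autoregression. {\it The Annals of Statistics} 22, 540--562.
\item[van der Vaart, A.W.] (1998) {\it Asymptotic Statistics.} Cambridge University Press.
\item[Wald, A.] (1949) Note on the consistency of the maximum likelihood estimate. {\it Annals of Mathematical Statistics} 20, 595--601.
\end{description}

\end{document}
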